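# The Price of Unidentifiable Dynamics in LQG Tracking: Limits and Controller Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much control performance must be given up to keep an eavesdropper from identifying a plant? We study this question over all causal controllers, for a minimal linear Gaussian plant of order $n$ that tracks a first-order Gauss–Markov reference under a quadratic cost. We first show that exact unidentifiability costs exactly $p$, the least eigenvalue of the covariance of the optimal feedforward signal. Then, for $p>0$ and an excess cost $\varepsilon p<p$, we bound the adversary's normalized Cramér–Rao variance at each frequency by an explicit curve. This curve depends on the plant only through the $2n$ poles of the LQG loop. For stable single-input single-output plants with white output noise and unknown feedthrough, an explicit filter attains the curve at the zero and Nyquist frequencies. Next, fixing $\varepsilon$, the reference pole, the number of outputs and the stability margin of the loop, we show that the largest achievable worst-frequency normalized variance is $\exp(\Theta(\sqrt n))$. Under the cost-optimal controller it is $O(n)$. For the single-input single-output class above, we also find the constant in the exponent. The proofs rest on a sharp entropy inequality for rational functions with prescribed poles.

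## I. Introduction

An attacker who records the inputs and outputs of a control loop can fit a model and use it to plan an attack. Mao and He [1] proposed to prevent this through the choice of controller. They posed the problem of minimizing a quadratic cost while keeping the input-output dynamics unidentifiable, and for noise-free linear plants they designed controllers that confine the input to a subspace.

With noise, identifiability becomes a matter of degree. A plant may be identifiable in principle and still require more data than the attacker will ever collect. The designer therefore needs to know how far a given loss of performance can slow identification down.

### A. Motivation

Three issues remain after [1], which lists performance analysis and noisy models as future work. First, the least cost of unidentifiability over all controllers is not determined there. Second, a rank reduction is all or nothing: for a single-input plant it switches the input off. Third, a fundamental limit must cover nonlinear, time-varying and randomized controllers, since these are natural ways to confuse an observer.

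### B. Contribution

We consider LQG tracking of a first-order Gauss–Markov reference, observed by a passive adversary.

- We determine the cost $p$ of exact unidentifiability for multivariable, possibly unstable plants. It is attained by keeping the optimal feedback and removing one direction from the feedforward (Theorem 1).
- For every smaller budget, we bound the adversary's variance along almost every trajectory of every causal controller. The bound is the exact trade-off at the zero and Nyquist frequencies for stable single-input single-output (SISO) plants with white output noise and unknown feedthrough (Theorem 3). It follows from a sharp inequality for rational functions (Theorem 2).
- We show that any fixed fraction of $p$ buys a normalized worst-frequency variance $\exp(\Theta(\sqrt n))$, and no more, when the reference pole, the number of outputs and the stability margin are fixed (Theorem 4). For the SISO class we obtain the sharp exponent (Theorem 5). For stable plants with white output noise we give a finite-sample guarantee against every estimator (Corollary 1).

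### C. Organization

Section II reviews earlier work and Section III states the problem. Section IV develops the limits, and Section V designs the controllers. Section VI gives an example and Section VII concludes. The proofs are in the Appendix.

## II. Related Work

*1) Control against identification.* Low-rank controllers were proposed by Yuan and Mo [2] and by Mao and He [1]. Mao, He, Yu and Fang [3] measure unidentifiability by a Fisher-information bound on the identification variance, and derive conditions for ARX parameters. We use the same kind of measure for the frequency response. Bottegal, Farokhi and Shames [4] optimize noise that is added to an FIR system and hidden from the adversary. The resulting variance grows linearly with the permitted degradation. In our model the adversary sees the entire input. Privacy signals against learning-based attacks appear in [5], and the cost of reducing state observability in [6]. We are not aware of an earlier exact trade-off of the kind in Theorem 3, or of the $\exp(\sqrt n)$ law.

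*2) Identifiability and variance.* Perturbations of $(A,B)$ that are invisible under a fixed feedback are classical [7] and underlie regret lower bounds [8], [9]. Our constructions use them. Some plants are intrinsically hard to learn [10], whereas here the controller creates the difficulty. As the budget vanishes, our curve reduces to a variance formula of the type in [11].

*3) Extremal problems.* When all poles and the reference pole are at the origin, Theorem 2 follows from the Plancherel identity and the elementary growth bound for the nonlinear Fourier transform [12]. Our proof for general poles uses the Schur–Nevanlinna algorithm, with an entropy product like that of Bessonov and Denisov [13]. The extremal functions are of Chebyshev–Markov type [14]. Related polynomials are extremal in the sharp Remez inequality [15].

## III. Preliminaries and Problem Formulation

### A. Basic Model

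The plant, in innovations form, and the reference are

$$x_{t+1}=Ax_t+Bu_t+\sigma L\eta_t,\qquad y_t=Cx_t+Du_t+\sigma\eta_t,\qquad r_t=wr_{t-1}+\Gamma\xi_t. \tag{1}$$

Here $x_t\in\mathbb R^n$, $u_t\in\mathbb R^l$, $y_t,r_t\in\mathbb R^m$, $x_0=0$ and $r_{-1}=0$. The sequences $\eta$ and $\xi$ are independent standard Gaussian white noises in $\mathbb R^m$. A *causal controller* chooses $u_t$ as any measurable function of $r_0,\dots,r_t$, of $y_0,\dots,y_{t-1}$, and of an independent random seed. Its realized cost is

$$J_T=\frac1T\sum_{t<T}\big(|y_t-r_t|_Q^2+|u_t|_R^2\big).$$

**Assumption 1.** $(A,B)$ is controllable, $(C,A)$ is observable, and $A_L=A-LC$ is Schur stable. Also $Q,R\succ0$, $\sigma>0$ and $w\in(-1,1)$.

This assumption holds throughout. The case $L=0$ is a stable plant with white output noise.

We write $z$ for the unit delay, so a rational function is *stable* if it has no pole in the closed unit disc. The open disc is $\mathbb D$ and its boundary is $\mathbb T$. The symbol $|\cdot|$ is the Euclidean or spectral norm, and $\|\cdot\|$ is the $H^2$ norm. Put

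$$\mathsf R_X=z(I-zX)^{-1},\qquad G=D+C\mathsf R_AB,\qquad H=I+C\mathsf R_AL.$$

The stabilizing solution $P$ of the control Riccati equation gives $\Omega\succ0$ and $F$, with $A_F=A-BF$ Schur stable, such that

$$|Cx+Du|_Q^2+|u|_R^2+|Ax+Bu|_P^2-|x|_P^2=|u+Fx|_\Omega^2. \tag{2}$$

The state $x_t$ is computable from past data, so any input can be written as

$$u_t=-Fx_t+\Omega^{-1/2}v_t. \tag{3}$$

The transfer functions from $v$ to $x$, $u$ and $y$ are stable and equal

$$M_x=\mathsf R_{A_F}B\Omega^{-1/2},\qquad M=\Omega^{-1/2}-FM_x,\qquad G_c=GM.$$

By Lemma 1 below, the cost-optimal choice is $v_t=s_t:=G_c(w)^\top Qr_t$. Its transfer function from $\xi$ and its stationary covariance are

$$S=\frac{\Xi}{1-wz},\qquad \Sigma=\frac{\Xi\Xi^\top}{1-w^2},\qquad\text{where }\ \Xi=G_c(w)^\top Q\Gamma.$$

Let $J^*$ be the optimal cost. Ignoring the reference ($v=0$) costs $J^*+\operatorname{tr}\Sigma$. We set

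$$p=\lambda_{\min}(\Sigma),$$

and let $k$ be a corresponding unit eigenvector.

### B. Scenario and Definitions

The adversary observes $(u,y)$ and knows $n$ and $\sigma$, but not $\theta=(A,B,C,D,L)$. It may also know the reference and the controller. As in [1], it does not use the fact that the controller was designed for the true plant.

Let $\hat y_t(\theta)$ be the one-step predictor of model $\theta$. Its derivative in a real direction $\delta=(\delta A,\delta B,\delta C,\delta D,\delta L)$, with the data fixed, is

$$\dot y=(I-C\mathsf R_{A_L}L)(\delta C\,x+\delta D\,u)+C\mathsf R_{A_L}(\delta A\,x+\delta B\,u+\sigma\,\delta L\,\eta). \tag{4}$$

The Fisher information of the record is the quadratic form $T\sigma^{-2}I_T$, where

$$I_T(\delta)=\frac1T\sum_{t<T}|\dot y_t|^2.$$

We weight the change $\dot G$ of the dynamics by the noise model and the cost:

$$f_\delta=H^{-1}\dot GM=(I-C\mathsf R_{A_L}L)(\delta C\,M_x+\delta D\,M)+C\mathsf R_{A_L}(\delta A\,M_x+\delta B\,M). \tag{5}$$

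Thus $f_\delta=0$ exactly when $\dot G=0$. For a SISO plant with $L=0$, we have $|f_\delta|^2=|\dot G|^2/(R+Q|G|^2)$ on $\mathbb T$.

**Definition 1 (Variance of the dynamics).** For $\zeta\in\mathbb T$,

$$\Phi_T(\zeta)=\sup_{\delta:\,f_\delta(\zeta)\ne0}\frac{|f_\delta(\zeta)|^2}{I_T(\delta)},\qquad \Phi_T=\sup_{\zeta\in\mathbb T}\Phi_T(\zeta).$$

The quantity $\sigma^2\Phi_T(\zeta)/T$ is the inverse-information (Cramér–Rao) variance of the worst real component of the weighted response at $\zeta$. It is infinite if some direction changes that response and carries no information, which corresponds to the criterion of [1]. As there, one hidden direction suffices. The *normalized variance* is $p\Phi_T$.

### C. Problem Formulation

The first problem is to find the least cost at which a plant with different dynamics produces the same data. The second concerns smaller budgets.

**Definition 2 (Optimal trade-off).** Let $p>0$ and $0<\varepsilon<1$. Then $\Phi^*(\varepsilon,\zeta)$ is the least number $c$ such that, for every causal controller, almost surely,

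$$\limsup_T J_T\le J^*+\varepsilon p\quad\Longrightarrow\quad\limsup_T\Phi_T(\zeta)\le c.$$

The number $\Phi^*(\varepsilon)$ is defined in the same way with $\Phi_T$.

We write $h=\log\frac1{1-\varepsilon}$ throughout.

## IV. Limits of Unidentifiability

### A. On Exact Unidentifiability

We first show that nonlinearity and randomization do not help the defender.

**Lemma 1 (Reduction to linear controllers).**

(a) For every causal controller, the following holds almost surely. Any sequence of horizons $T\to\infty$ on which $J_T$ is bounded has a subsequence, and an $l\times m$ function $V\in H^2$ with real coefficients, such that

$$\liminf J_T\ge J^*+\|V-S\|^2,\qquad \lim I_T(\delta)\ge\|f_\delta V\|^2\quad\text{for all }\delta.$$

On this subsequence, every model $\theta'$ of any order with a stable predictor satisfies

$$\liminf\frac1T\sum_{t<T}|\hat y_t(\theta')-\hat y_t(\theta)|^2\ge\|H'^{-1}(G'-G)MV\|^2.$$

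(b) If $v=Zs$ with $Z$ stable, real and rational, then almost surely

$$J_T\to J^*+\|ZS-S\|^2,\qquad I_T(\delta)\to\|f_\delta ZS\|^2+\sigma^2c(\delta).$$

Here $c(\delta)$ does not depend on $\sigma$ or $Z$, and it vanishes if $L=\delta L=0$.

**Theorem 1 (Price of exact unidentifiability).**

(a) For every causal controller, almost surely on the event $\limsup J_T<J^*+p$, every model $\theta'$ with a stable predictor and $G'\neq G$ satisfies

$$\liminf_T\frac1T\sum_{t<T}|\hat y_t(\theta')-\hat y_t(\theta)|^2>0.$$

(b) The controller $v=(I-kk^\top)s$ has cost $J^*+p$. Under it, all the plants

$$\big(A+bk^\top\Omega^{1/2}F,\ B+bk^\top\Omega^{1/2},\ C,\ D,\ L\big),\qquad b\in\mathbb R^n, \tag{6}$$

produce identical data. Their transfer functions differ from $G$ for all small $b\ne0$.

Both results are proved in Appendix A.

**Remark 1.** The rank restriction falls on $u+Fx$, and $u$ itself need not have low rank. This is so even without noise. If $x_{t+1}=u_{1,t}$, $y_t=x_t$ and $u_{2,t}=x_t$, the inputs can span $\mathbb R^2$, yet all the plants $x_{t+1}=u_{1,t}+b(u_{2,t}-x_t)$ fit the data.

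### B. From Cost to Entropy

Let $P_\alpha(\zeta)=(1-|\alpha|^2)/|\zeta-\alpha|^2$ be the Poisson kernel. For a stable rational matrix $f$, define

$$\mathcal E(f)=\int_{\mathbb T}\log\det(I+f^*f)\,P_w\,\frac{|dz|}{2\pi}.$$

The *spectral factor* of $f$ is the rational $a$, with $a$ and $a^{-1}$ stable, such that $a^*a=I+f^*f$ on $\mathbb T$. It is chosen real when $f$ is real.

**Lemma 2 (Cost of hiding one direction).** For real stable rational $f$ and real $V\in H^2$,

$$\|V-S\|^2+\|fV\|^2\ge p\,(1-e^{-\mathcal E(f)}). \tag{7}$$

If $f$ is scalar, $S_0=\Xi_0/(1-wz)$ for a real matrix $\Xi_0$, and $V_0=S_0/(a(w)a)$, then

$$\|V_0-S_0\|^2+\|fV_0\|^2=\|S_0\|^2(1-e^{-\mathcal E(f)}). \tag{8}$$

**Lemma 3 (Entropy bounds the variance).** Let $p>0$, $c>0$ and $E_0>h$. Suppose that $|f_\delta(\zeta)|=c$ implies $\mathcal E(f_\delta)\ge E_0$. Then

$$p\,\Phi^*(\varepsilon,\zeta)\le\frac{c^2}{1-\varepsilon-e^{-E_0}}.$$

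If the hypothesis holds at every $\zeta$, the same bound holds for $p\,\Phi^*(\varepsilon)$.

Appendix B contains the proofs. It remains to find the least entropy compatible with a given value at $\zeta$.

### C. A Sharp Inequality for Rational Functions

In this subsection $w\in\mathbb D$ may be complex. Given $\alpha_1,\dots,\alpha_N\in\mathbb D$, let

$$\mathcal R=\Big\{q(z)\Big/\prod_{j=1}^N(1-\bar\alpha_jz)\ :\ q\in\mathbb C[z],\ \deg q\le N\Big\}.$$

The map

$$\kappa(z)=\frac1{P_w(\zeta)}\Big(\frac{\zeta+z}{\zeta-z}-i\operatorname{Im}\frac{\zeta+w}{\zeta-w}\Big)$$

sends $\mathbb D$ onto the right half-plane, $w$ to $1$, and $\zeta$ to $\infty$. Put $\kappa_0=1$ and $\kappa_j=\kappa(\alpha_j)$. For $\tau>0$, using principal square roots, define

$$\Lambda(\tau)=\sum_{j=0}^N\log\Big|\kappa_j\sinh\tau+\sqrt{1+\kappa_j^2\sinh^2\tau}\Big|,$$

$$E(\tau)=\sum_{j=0}^N\log\Bigg|\frac{\kappa_j\cosh\tau+\sqrt{1+\kappa_j^2\sinh^2\tau}}{1+\kappa_j}\Bigg|. \tag{9}$$

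**Theorem 2 (Minimum entropy with prescribed poles).** The functions $\Lambda$ and $E$ are increasing bijections of $(0,\infty)$, with $\Lambda'>0$ and $dE=\tanh\tau\,d\Lambda$. For every $\varphi\in\mathcal R$,

$$|\varphi(\zeta)|\ge\sinh\Lambda(\tau)\quad\Longrightarrow\quad\mathcal E(\varphi)\ge2E(\tau).$$

The function $\varphi_\tau$ in (16) gives equality in both inequalities, and its spectral factor is $a_\tau$ in (16). Both are real if $w$ is real, $\zeta=\pm1$, and the list $(\alpha_j)$ is closed under conjugation.

The proof, in Appendix C, splits the entropy among the poles. Each share pays for one step in the hyperbolic plane, and the triangle inequality bounds the total distance.

## V. Controller Design under a Cost Budget

From now on $N=2n$, and $\alpha_1,\dots,\alpha_{2n}$ are the eigenvalues of $A_L$ and $A_F$. By (5), every entry of $f_\delta$ lies in $\mathcal R$.

### A. The Exact Trade-off

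Define

$$\varepsilon(\tau)=1-e^{-2E(\tau)}\big(1+\tanh\tau\,\tanh\Lambda(\tau)\big),\qquad \Psi(\tau)=\frac{e^{2E(\tau)}\sinh2\Lambda(\tau)}{2\tanh\tau}. \tag{10}$$

The function $\varepsilon(\tau)$ is continuous, with limits $0$ and $1$ at the two ends. It therefore takes every value in $(0,1)$.

**Theorem 3 (Trade-off between cost and variance).** Let $p>0$, $\zeta\in\mathbb T$ and $\varepsilon=\varepsilon(\tau)\in(0,1)$.

(a) For every plant, $p\,\Phi^*(\varepsilon,\zeta)\le\Psi(\tau)$.

(b) Suppose $l=m=1$ and $\zeta=\pm1$. If $L=0$, then

$$p\,\Phi^*(\varepsilon,\zeta)=\Psi(\tau),$$

and Algorithm 1 attains this value. If $L\ne0$, equality holds in the limit $\sigma\to0$.

(c) Suppose $l=m=1$, $L=0$, and all $\alpha_j$ are real. If all $\alpha_j\ge w$, then $\Phi^*(\varepsilon)=\Phi^*(\varepsilon,1)$. If all $\alpha_j\le w$, then $\Phi^*(\varepsilon)=\Phi^*(\varepsilon,-1)$.

> **Algorithm 1: Optimal SISO controller for $\zeta=\pm1$**
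> 1. Compute $F$, $\Omega$ and the poles $\alpha_j$.
> 2. Solve the scalar equation $\varepsilon(\tau)=\varepsilon$.
> 3. Form $a_\tau$ from (16).
> 4. Apply (3) with $v=\dfrac{1}{a_\tau(w)\,a_\tau(z)}\,s$.

The proof is in Appendix D. The controller keeps the optimal feedback and passes the feedforward through a stable filter of order at most $2n$. As $\tau\to0$, $\Psi(\tau)$ tends to $1+K(\zeta)$, where

$$K(\zeta)=\sum_{j=1}^{2n}\operatorname{Re}\kappa_j=\sum_{j=1}^{2n}\frac{P_{\alpha_j}(\zeta)}{P_w(\zeta)}.$$

### B. General Plants

Let $\nu$ be the observability index, the least integer for which $C,CA,\dots,CA^{\nu-1}$ have no common nonzero null vector. Then $\nu\ge n/m$. Put

$$\rho=\max_j|\alpha_j|,\qquad c_x=\frac{1+|x|}{1-|x|},\qquad \bar K=1+2n\,c_wc_\rho.$$

**Theorem 4 (Root-exponential law).** For every plant with $p>0$ and every $\varepsilon\in(0,1)$,

$$\frac{\sinh^2\sqrt{\nu h/(2c_w)}}{2\varepsilon}\ \le\ p\,\Phi^*(\varepsilon)\ \le\ \frac{\sinh^2\sqrt{2\bar Kh+h^2}}{\varepsilon(1-\varepsilon)}.$$

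A linear controller that filters only $k^\top s$ achieves the lower bound. In particular, $\log(p\Phi^*(\varepsilon))=\Theta(\sqrt n)$ as $n\to\infty$, if $\varepsilon$, $w$ and $m$ are fixed and $\rho$ is bounded away from $1$.

Letting $\varepsilon\to0$ shows that the cost-optimal controller has normalized variance at most $2\bar K$, which is linear in $n$.

The same construction gives a guarantee that needs neither linearization nor unbiased estimation.

**Corollary 1 (Finite-sample guarantee).** Let $L=0$, $\operatorname{tr}\Sigma>0$ and $\varepsilon\in(0,1)$. There is a linear controller of cost at most $J^*+\varepsilon\operatorname{tr}\Sigma$ with the following property. For each $\Delta>0$ there is a second plant, differing only in $B$, such that whenever

$$T\le\frac{\sigma^2\lambda_{\min}(R)}{8\Delta^2\,\varepsilon\operatorname{tr}\Sigma}\,\sinh^2\sqrt{\frac{\nu h}{2c_w}},$$

every estimator of the transfer function from $T$ samples has $H^\infty$ error at least $\Delta$, with probability at least $1/4$, on one of the two plants.

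Appendix E proves both statements.

### C. The Sharp Exponent

A real filter that suppresses a nonreal $\zeta$ must also suppress $\bar\zeta$. Asymptotically this doubles the entropy, which explains the factor $\frac12$ below.

**Theorem 5 (Sharp exponent).** Fix $\varepsilon\in(0,1)$, $w$ and $\rho_0<1$. Uniformly over SISO plants with $L=0$, $p>0$ and $\rho\le\rho_0$, as $n\to\infty$,

$$\log\big(p\,\Phi^*(\varepsilon)\big)=(2+o(1))\sqrt{K^*\log\frac1{1-\varepsilon}},\qquad K^*=\max\Big\{K(1),\,K(-1),\,\tfrac12\max_{\zeta\in\mathbb T}K(\zeta)\Big\}.$$

The proof is in Appendix F.

## VI. Numerical Example

Consider a delay of ten samples, $G=z^{10}$, with $L=0$, $w=0.9$ and $\Gamma\neq0$. Since $R+Q|G|^2$ is constant on $\mathbb T$, all twenty $\alpha_j$ are zero. By Theorem 3(c), the best frequency to hide is $\zeta=-1$, where $\kappa_j=19$ for $j\ge1$. At $\zeta=1$ these numbers equal $1/19$. The table gives rounded evaluations of (10).

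| $\zeta$ | $\tau$ | Budget $\varepsilon$ | Variance ratio $\Psi(\tau)/\Psi(0^+)$ |
|---|---|---|---|
| $-1$ | 0.01 | 2.7% | $1.3\times10^2$ |
| $-1$ | 0.02 | 12% | $1.1\times10^5$ |
| $-1$ | 0.03 | 25% | $8.7\times10^7$ |
| $1$ | 0.5 | 18% | $3.5$ |

Exact unidentifiability would cost the whole benefit of tracking. The last row shows the other side of the result: with this slow reference, no controller can hide the steady-state gain cheaply.

## VII. Conclusion

For LQG tracking of a first-order Gauss–Markov reference, we found the price of exact unidentifiability and bounded what any smaller budget can buy. With a fixed reference pole, number of outputs and stability margin, a fixed fraction of that price makes the worst-frequency variance root-exponential in the plant order. For stable SISO plants with white output noise, we obtained the exact curve at $\zeta=\pm1$ and the sharp exponent over all frequencies.

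We have not determined i) the exact finite-order curve at nonreal frequencies, ii) the sharp exponent for multivariable plants or for $L\neq0$ at a fixed noise level, or iii) the trade-off for general reference spectra.

## Appendix

### A. Proofs of Lemma 1 and Theorem 1

**Lemma 1.** Put $\omega_t=(\xi_t,\eta_t)$, with $\omega_t=0$ for $t<0$. Almost surely,

$$\frac1T\sum_{t<T}\omega_{t-i}\omega_{t-j}^\top\to\mathbf 1_{i=j}\,I\qquad\text{for all }i,j\in\mathbb Z. \tag{11}$$

We also use the martingale strong law [16]: if $g_t$ is predictable with respect to a Gaussian white noise $e_t$, then $\sum_{t<T}g_te_t=o(\sum_{t<T}g_t^2)+O(1)$ almost surely. Apply it to the entries of

$$\sum u_t\xi_{t+1+i}^\top,\qquad\sum u_t\eta_{t+i}^\top,\qquad\sum x_t\omega_{t+i}^\top\qquad(i\ge0).$$

Fix a sample path on which these countably many statements hold.

On the given horizons, $u$ and $y$ have energy $O(T)$, because $Q,R\succ0$. So does $x$, because $x_{t+1}=A_Lx_t+(B-LD)u_t+Ly_t$. Pass to a subsequence on which the forms $I_T$ converge and the limits

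$$g^{(j)}=\lim\frac1T\sum_{t<T}g_t\omega_{t-j}^\top,\qquad j\in\mathbb Z,$$

exist for $g=u$ and $g=x$. These correlation sequences have three properties.

1. By (11) and Bessel's inequality, $\sum_j\|g^{(j)}\|_F^2\le\liminf\frac1T\sum_{t<T}|g_t|^2$.
2. Delaying $g$ delays its correlation sequence, since $\omega_t=o(\sqrt t)$ makes the end terms $o(T)$. By truncation and Cauchy–Schwarz, the same holds for any stable filter.
3. By the martingale law, $u^{(j)}=0$ for $j<0$, $x^{(j)}=0$ for $j\le0$, and the $\eta$-columns of $u^{(0)}$ vanish.

Thus the correlation sequences form a causal, square-summable solution of (1), with $\omega$ replaced by a unit impulse. By property 1, the total cost of this solution is at most $\liminf J_T$.

In the $\eta$-columns, $y^{(0)}=\sigma I$ and $x^{(1)}=\sigma L$. Summing (2) over $j\ge1$ shows that these columns cost at least $\sigma^2\operatorname{tr}(Q+L^\top PL)$.

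In the $\xi$-columns, put $V=\sum_jz^j\Omega^{1/2}(u^{(j)}+Fx^{(j)})$. The transforms of $x,u,y,r$ are then $M_xV$, $MV$, $G_cV$ and $\Gamma/(1-wz)$. Since $1/(1-wz)$ is the reproducing kernel of $H^2$ at $w$,

$$\langle G_cV,\ Q\Gamma/(1-wz)\rangle=\operatorname{tr}(V(w)^\top\Xi)=\langle V,S\rangle.$$

By (2), these columns therefore cost $\|V\|^2-2\langle V,S\rangle+\operatorname{tr}(\Gamma^\top Q\Gamma)/(1-w^2)$. This proves the cost bound, with

$$J^*=\sigma^2\operatorname{tr}(Q+L^\top PL)+\frac{\operatorname{tr}(\Gamma^\top Q\Gamma)}{1-w^2}-\operatorname{tr}\Sigma.$$

By (4) and (5), the $\xi$-correlation of $\dot y$ has transform $f_\delta V$. Also $\hat y(\theta')=H'^{-1}G'u+(I-H'^{-1})y$, where both filters are stable. Hence the $\xi$-correlation of $\hat y(\theta')-\hat y(\theta)$ has transform $H'^{-1}(G'-G)MV$. Property 1 completes (a).

In (b), all signals are stable filters of $\omega$, so their mean squares converge to squared $H^2$ norms. The signal $v$ has no $\eta$-part, so the bound for the $\eta$-columns is attained. The $\eta$-part of (4) is $\sigma$ times a filter independent of $\sigma$ and $Z$, and it is zero if $L=\delta L=0$. ∎

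**Theorem 1.** We have $\|V-S\|^2\ge(1-w^2)|V(w)-S(w)|^2$ and $(1-w^2)S(w)S(w)^\top=\Sigma$. So $\|V-S\|^2<p$ forces $V$ to have full row rank at $w$, and hence near $w$. For stable rational $f$ it follows that

$$\|V-S\|^2<p\ \text{ and }\ fV=0\quad\Longrightarrow\quad f=0. \tag{12}$$

If the limit inferior in (a) were zero, Lemma 1 and (12) would give $H'^{-1}(G'-G)M=0$. Then $G'=G$, a contradiction.

In (b), the excess cost is $\|k^\top S\|^2=p$. The state equation of (6) differs from (1) by $bk^\top v_t=0$, so the trajectories coincide by induction. Finally, if $A'$ is the state matrix in (6), then $(G'-G)M=C\mathsf R_{A'}bk^\top$. This is nonzero for small $b\ne0$, because $(C,A')$ is observable. ∎

### B. Proofs of Lemmas 2 and 3

**Lemma 2.** The reproducing property gives $\langle V,S\rangle=\langle aV,a(w)^{-\top}S\rangle$. Hence

$$\|V-S\|^2+\|fV\|^2=\|aV-a(w)^{-\top}S\|^2+\operatorname{tr}\big(\Sigma(I-X)\big),\qquad X=a(w)^{-1}a(w)^{-\top}.$$

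The maximum principle gives $0\prec X\preceq I$. Since $\log|\det a|$ is harmonic, $\det X=e^{-\mathcal E(f)}$. Therefore

$$\operatorname{tr}\big(\Sigma(I-X)\big)\ge p\operatorname{tr}(I-X)\ge p(1-\det X),$$

which proves (7). The same identity with scalar $a$ proves (8). ∎

**Lemma 3.** Fix a sample path that meets the budget. Choose horizons along which the variance tends to its limit superior, and apply Lemma 1. Then $\|V-S\|^2\le\varepsilon p$ and $I_T\to I$ for a quadratic form $I$. By (7), $|f_\delta(\zeta)|=c$ implies

$$I(\delta)\ge p(1-\varepsilon-e^{-E_0}).$$

By homogeneity, the claimed bound holds with $I$ in place of $I_T$.

It remains to show that $I_T\ge(1-o(1))I$ uniformly in $\delta$. Directions induced by changes of state basis have $\dot y=0$ and $f_\delta=0$, so we may work modulo them.

Suppose $I(\delta)=0$. By (12), $f_\delta=0$, and so $\dot G=0$. At a minimal realization, this means that $(\delta A,\delta B,\delta C,\delta D)$ is induced by a change of basis. After subtracting that change, only $\delta L$ remains, and $I(\delta)=\sigma^2\|C\mathsf R_{A_L}\delta L\|^2$. Observability gives $\delta L=0$. Thus $I$ is positive definite on the finite-dimensional quotient, and the uniform comparison follows. ∎

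### C. Proof of Theorem 2

In this appendix we use the variable $s=\kappa(z)$. The space $\mathcal R$ becomes

$$\mathcal R_N=\Big\{q(s)\Big/\prod_{j=1}^N(s+\bar\kappa_j):\ \deg q\le N\Big\}.$$

By the Fejér–Riesz theorem, the spectral factor $a$ of $\varphi$ lies in $\mathcal R_N$. It has no zeros in the closed right half-plane, including $\infty$. Moreover, $|a|^2-|\varphi|^2=1$ on the imaginary axis, and $\mathcal E(\varphi)=2\log|a(1)|$.

**Step 1: one pole.** For $\operatorname{Re}\kappa>0$, put $\beta=(1-\kappa)/(1+\bar\kappa)\in\mathbb D$. Define an increasing bijection $d=d_\kappa(\gamma)$ of $[0,\infty)$ by

$$4\sinh^2d=|\kappa+1|^2(e^{2\gamma}-1)(1-|\beta|^2e^{-2\gamma}). \tag{13}$$

Equivalently,

$$2\cosh2d+2|\kappa|^2=|\kappa+1|^2e^{2\gamma}+|\kappa-1|^2e^{-2\gamma}. \tag{14}$$

Let $\Lambda_\kappa$ and $E_\kappa$ be the summands of $\Lambda$ and $E$. Write $\sinh\vartheta=\kappa\sinh\tau$, with $\operatorname{Re}\vartheta>0$ and $|\operatorname{Im}\vartheta|<\pi/2$. Then $\Lambda_\kappa=\operatorname{Re}\vartheta$. Its derivative is $\coth\tau\,\operatorname{Re}\tanh\vartheta>0$, and it runs from $0$ to $\infty$.

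Put $W_\pm=\cosh\vartheta\pm\kappa\cosh\tau$, so that $W_+W_-=1-\kappa^2$. At $\gamma=E_\kappa$, the two terms on the right of (14) are $|W_+|^2$ and $|W_-|^2$. Direct expansion gives

$$|W_+|^2+|W_-|^2=2\cosh2\Lambda_\kappa+2|\kappa|^2,\qquad |W_+|^2-|W_-|^2=2\coth\tau\,\sinh2\Lambda_\kappa.$$

The right side of (14) is convex in $\gamma\in\mathbb R$, increasing at both $0$ and $E_\kappa$, and larger at $E_\kappa$. Hence $E_\kappa>0$. The two identities now give

$$d_\kappa(E_\kappa)=\Lambda_\kappa,\qquad d_\kappa'(E_\kappa)=\coth\tau.$$

So $E_\kappa$ increases from $0$ to $\infty$, $dE_\kappa=\tanh\tau\,d\Lambda_\kappa$, and $d_\kappa$ is concave. In particular,

$$d_\kappa(\gamma)\le\Lambda_\kappa(\tau)+\coth\tau\,\big(\gamma-E_\kappa(\tau)\big)\qquad(\gamma\ge0). \tag{15}$$

Let $\operatorname{dist}$ be the hyperbolic metric on $\mathbb D$, normalized by

$$\sinh\operatorname{dist}(x,x')=\frac{|x-x'|}{\sqrt{(1-|x|^2)(1-|x'|^2)}}.$$

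Since $|1-\beta|/(1-|\beta|^2)=|\kappa+1|/2$, substitution in (13) shows that, for every $x\in\mathbb D$,

$$\operatorname{dist}(\beta x,x)=d_\kappa(\gamma)\qquad\text{when}\qquad e^{2\gamma}=\frac{1-|\beta x|^2}{1-|x|^2}.$$

**Step 2: removing the poles.** The function $\psi=\varphi/a$ maps the closed half-plane into $\mathbb D$. We claim that there are $\gamma_1,\dots,\gamma_N\ge0$ with

$$|a(1)|^2-|\varphi(1)|^2=e^{2(\gamma_1+\dots+\gamma_N)},\qquad \operatorname{dist}(\psi(1),\psi(\infty))\le\sum_{j=1}^Nd_{\kappa_j}(\gamma_j).$$

For $N=0$ both functions are constant, and the claim holds. For $N\geq1$, put $c=\psi(\kappa_N)$ and

$$a_1=\frac{a-\bar c\varphi}{\sqrt{1-|c|^2}},\qquad \tilde\varphi=\frac{\varphi-ca}{\sqrt{1-|c|^2}}.$$

This transformation preserves $|a|^2-|\varphi|^2$ at every point and acts on $\psi$ by a hyperbolic isometry. The function $a_1$ has no zeros in the closed half-plane. Since $\tilde\varphi(\kappa_N)=0$,

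$$\tilde\varphi=\frac{s-\kappa_N}{s+\bar\kappa_N}\,\varphi_1\qquad\text{with }\varphi_1\in\mathcal R_{N-1}.$$

We check that $a_1\in\mathcal R_{N-1}$. Write $q^\dagger(s)=\overline{q(-\bar s)}$. The numerators $q_1$ of $a_1$ and $\tilde q$ of $\tilde\varphi$ satisfy

$$q_1q_1^\dagger-\tilde q\tilde q^\dagger=\prod_{j=1}^N(s+\bar\kappa_j)(\kappa_j-s).$$

At $s=\kappa_N$ we have $\tilde q=0$ and $q_1\neq0$. Hence $q_1(-\bar\kappa_N)=0$, as required.

The induction hypothesis therefore applies to $(a_1,\varphi_1)$. Let $\psi_1=\varphi_1/a_1$ and $x=\psi_1(1)$. The removed factor equals $\beta=(1-\kappa_N)/(1+\bar\kappa_N)$ at $s=1$, and equals $1$ at $\infty$. Therefore

$$|a(1)|^2-|\varphi(1)|^2=\frac{1-|\beta x|^2}{1-|x|^2}\big(|a_1(1)|^2-|\varphi_1(1)|^2\big),$$

$$\operatorname{dist}(\psi(1),\psi(\infty))=\operatorname{dist}(\beta x,\psi_1(\infty))\le\operatorname{dist}(\beta x,x)+\operatorname{dist}(\psi_1(1),\psi_1(\infty)).$$

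With the last identity of Step 1, this proves the claim.

**Step 3: the inequality.** Put $e^{2\gamma_0}=1/(1-|\psi(1)|^2)$. Then $\operatorname{dist}(0,\psi(1))=d_{\kappa_0}(\gamma_0)$ and $\mathcal E(\varphi)=2\sum_{j=0}^N\gamma_j$. The triangle inequality and (15) give

$$\operatorname{arcsinh}|\varphi(\infty)|=\operatorname{dist}(0,\psi(\infty))\le\sum_{j=0}^Nd_{\kappa_j}(\gamma_j)\le\Lambda(\tau)+\coth\tau\,\big(\tfrac12\mathcal E(\varphi)-E(\tau)\big).$$

This proves the implication in the theorem.

**Step 4: equality.** Introduce $g$ and $Y$ by

$$2s\sinh\tau=g-g^{-1},\qquad 2Y=g+g^{-1}.$$

Put $g_j=e^{\vartheta_j}$, where $\vartheta_j$ corresponds to $\kappa_j$ as in Step 1. Then $|g_j|>1$ and $g_0=e^\tau$. Define

$$\mathcal B_+(g)=\prod_{j=0}^N\frac{g_jg+1}{g+\bar g_j},\qquad \mathcal B_-(g)=\mathcal B_+(-1/g),$$

$$\varphi_\tau=(s+1)\sinh\tau\;\frac{\mathcal B_+-\mathcal B_-}{2Y},\qquad a_\tau=\frac{\mathcal B_++\mathcal B_-}{2}+\cosh\tau\;\frac{\mathcal B_+-\mathcal B_-}{2Y}. \tag{16}$$

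Both functions are invariant under $g\mapsto-1/g$, so they are rational in $s$. They are finite at $g=\infty$. They are also finite at $g=\pm i$, where $Y$ has simple zeros and $\mathcal B_+=\mathcal B_-$. In $|g|\ge1$, the only remaining poles come from the factors $g+\bar g_j$, at $s=-\bar\kappa_j$. The factor with $j=0$ is cancelled, because $s+1$ and $Y+\cosh\tau$ vanish at $g=-e^\tau$. Hence $\varphi_\tau,a_\tau\in\mathcal R_N$.

On $|g|=1$ we have $|\mathcal B_\pm|=1$, $Y$ is real, $s$ is imaginary, and $|s+1|^2\sinh^2\tau=\cosh^2\tau-Y^2$. The half-sum and half-difference of $\mathcal B_\pm$ are orthogonal in $\mathbb C$, and their squared moduli add to $1$. Thus $|a_\tau|^2-|\varphi_\tau|^2=1$ on an interval of the imaginary axis. By rationality this holds on the whole axis.

For $\operatorname{Re}s>0$, take $|g|>1$. Then $\operatorname{Re}Y>0$ and $|\mathcal B_+|>1>|\mathcal B_-|$, so

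$$2Ya_\tau=(Y+\cosh\tau)\mathcal B_++(Y-\cosh\tau)\mathcal B_-\ne0.$$

Hence $a_\tau$ is the spectral factor of $\varphi_\tau$. Evaluating at $g=\infty$ and at $g=e^\tau$ gives

$$|\varphi_\tau(\infty)|=\tfrac12\Big|\prod_jg_j-\prod_j\bar g_j^{-1}\Big|=\sinh\Lambda(\tau),$$

$$|a_\tau(1)|=\prod_j\Big|\frac{g_je^\tau+1}{g_j+e^\tau}\Big|=\prod_j\Big|\frac{\sinh(\vartheta_j+\tau)}{\sinh\vartheta_j+\sinh\tau}\Big|=e^{E(\tau)}.$$

Under the stated symmetry, $\kappa(z)$ and $\mathcal B_+$ have real coefficients, and so do $\varphi_\tau$ and $a_\tau$. ∎

### D. Proof of Theorem 3

(a) Suppose $|f_\delta(\zeta)|=\sinh\Lambda$. Choose unit vectors $e_1,e_2$ such that $\varphi=e_1^*f_\delta e_2\in\mathcal R$ has this modulus at $\zeta$. Since $\det(I+f_\delta^*f_\delta)\ge1+|\varphi|^2$, Theorem 2 gives $\mathcal E(f_\delta)\ge2E$. By (10),

$$1-\varepsilon-e^{-2E}=e^{-2E}\tanh\tau\tanh\Lambda>0.$$

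Lemma 3 now gives the bound $\Psi(\tau)$.

(b) We first show that every real element of $\mathcal R$ equals $f_\delta$ for some $\delta$ with $\delta L=0$. In the variable $1/z$, write $G=q_1/q_2$, with $q_1,q_2$ coprime and $q_2$ monic of degree $n$. The map

$$(\dot q_1,\dot q_2)\mapsto\dot q_1q_2-q_1\dot q_2,\qquad\deg\dot q_1\le n,\quad\deg\dot q_2<n,$$

is injective by coprimeness. By dimension, it is onto the polynomials of degree at most $2n$. All these variations are realized in companion form.

Put $\chi_X=\det(I-zX)$. Then $\dot G$ ranges over all $q/\chi_A^2$ with $q$ real and $\deg q\le2n$. The assertion follows from $H^{-1}=\chi_A/\chi_{A_L}$ and $M=\Omega^{-1/2}\chi_A/\chi_{A_F}$.

Now take $f_\delta=\varphi_\tau$ and $V=S/(a_\tau(w)a_\tau)$, all as functions of $z$. Put

$$\mu(\tau)=\sinh^2\Lambda(\tau),\qquad\varepsilon_0=\frac{\|V-S\|^2}{p},\qquad i_0=\frac{\|\varphi_\tau V\|^2}{p\,\mu(\tau)}.$$

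Apply (7) and Theorem 2 to real multiples of $\varphi_\tau$. This gives

$$\varepsilon_0+\mu(\tau')\,i_0\ge1-e^{-2E(\tau')}\qquad\text{for all }\tau'>0.$$

By (8), equality holds at $\tau'=\tau$, so the derivatives of the two sides agree there. Using $dE=\tanh\tau\,d\Lambda$, we obtain $i_0=1/\Psi(\tau)$, and then $\varepsilon_0=\varepsilon(\tau)$. By Lemma 1(b), the controller meets the budget, and

$$\liminf_T\Phi_T(\zeta)\ge\frac{\mu(\tau)}{p\,\mu(\tau)/\Psi(\tau)+\sigma^2c(\delta)}.$$

The right side equals $\Psi(\tau)/p$ if $L=0$. In general it tends to that value as $\sigma\to0$.

(c) In (13), the number $|\beta|=|\alpha_j-w|/|1-w\alpha_j|$ does not depend on $\zeta$. From $|\kappa+1|\le|\kappa-1|+2$ we get $|\kappa+1|\le2/(1-|\beta|)$, with equality if $\kappa\ge1$. At the stated frequency all $\kappa_j\ge1$, so every $d_{\kappa_j}$ is pointwise maximal there. Step 3 of Appendix C therefore holds at every $\zeta$, with the functions $\Lambda$ and $E$ of the stated frequency. Lemma 3 and part (b) finish the proof. ∎

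### E. Proofs of Theorem 4 and Corollary 1

**Upper bound.** We have $|\kappa_j-1|/|\kappa_j+1|\le(\rho+|w|)/(1+\rho|w|)$, so $|\kappa_j|\le c_wc_\rho$. Also $\sinh\operatorname{Re}\vartheta_j\le|\sinh\vartheta_j|$. Hence $\Lambda\le\bar K\sinh\tau$, and

$$\frac{dE}{d\Lambda}=\tanh\tau\ge\frac{\Lambda}{\sqrt{\bar K^2+\Lambda^2}}.$$

Integration gives $\Lambda^2\le2\bar KE+E^2$. Choose $\tau$ with $E(\tau)=h$. As in Appendix D(a), at every $\zeta$ the equality $|f_\delta(\zeta)|=\sinh\sqrt{2\bar Kh+h^2}$ then implies $\mathcal E(f_\delta)\ge2h$. Apply Lemma 3, noting that $1-\varepsilon-e^{-2h}=\varepsilon(1-\varepsilon)$.

**Passing to real functions.** Let the poles be closed under conjugation and let $\varphi\in\mathcal R$. Put $\varphi^c(z)=\overline{\varphi(\bar z)}$. The functions $(\varphi+\varphi^c)/\sqrt2$ and $i(\varphi-\varphi^c)/\sqrt2$ are real elements of $\mathcal R$. One of them, $\tilde\varphi$, satisfies

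$$|\tilde\varphi(\zeta)|^2\ge\tfrac12|\varphi(\zeta)|^2,\qquad\mathcal E(\tilde\varphi)\le2\mathcal E(\varphi). \tag{17}$$

The first inequality follows from the parallelogram law. The second follows from $1+|\tilde\varphi|^2\le(1+|\varphi|^2)(1+|\varphi^c|^2)$ and the symmetry of $P_w$.

**Lower bound.** The pair $(C,A_L)$ also has observability index $\nu$. Choose $b_0\neq0$ with $CA_L^ib_0=0$ for $0\le i\le\nu-2$. Put

$$d(z)=C(I-zA_L)^{-1}A_L^{\nu-1}b_0.$$

Then $d(0)\ne0$. For a real polynomial $q=\sum_{j<\nu}q_jz^j$, the vector $b=\sum_jq_jA_L^{\nu-1-j}b_0$ satisfies $C\mathsf R_{A_L}b=zq(z)d(z)$. Let $\delta$ be the corresponding direction in (6). By (4) and (5),

$$f_\delta=zq\,d\,k^\top,\qquad\dot y=f_\delta v.$$

Choose $\zeta$ to maximize $|d|$ on $\mathbb T$. Apply Theorem 2 with $N=\nu-1$, and with all $\alpha_j$ and the base point equal to $0$. In that case $\Lambda=\nu\tau$ and $2E=2\nu\log\cosh\tau\le\nu\tau^2$. Take $\tau^2=h/(2c_w\nu)$. Using $P_w\le c_w$ and (17), we obtain a real $q$ of degree less than $\nu$ with

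$$\mathcal E(q)\le h,\qquad|q(\zeta)|^2\ge\tfrac12\sinh^2\sqrt{\nu h/(2c_w)}. \tag{18}$$

Let $a$ be its spectral factor. Take

$$Z=I-kk^\top+\frac{kk^\top}{a(w)a},\qquad V=ZS.$$

By (8) with $S_0=k^\top S$,

$$\|V-S\|^2+\|qk^\top V\|^2\le\varepsilon p.$$

So the budget is met, and $\lim I_T(\delta)=\|f_\delta V\|^2\le|d(\zeta)|^2\varepsilon p$. Since $|f_\delta(\zeta)|=|q(\zeta)||d(\zeta)|$, the lower bound follows from (18). ∎

**Corollary 1.** Keep $q$, $b$, $d$ and $\zeta$, but take $Z=I/(a(w)a)$ and $V=ZS$. By (8),

$$\|V-S\|^2+\|qV\|^2\le\varepsilon\operatorname{tr}\Sigma.$$

Since $L=0$, the controller is $u=MZs$ and does not use $y$.

Let $B'=B+cbk^\top$, with $c=2\Delta/(|q(\zeta)||d(\zeta)|)$. Then $G'-G=czqdk^\top$ has $H^\infty$ norm at least $2\Delta$. By (2), $M^*RM\preceq I$ on $\mathbb T$. The Kullback–Leibler divergence between the two laws of $(r_t,u_t,y_t)_{t<T}$ is therefore at most

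$$\frac{T}{2\sigma^2}\|(G'-G)MV\|^2\le\frac{2T\Delta^2\,\varepsilon\operatorname{tr}\Sigma}{\sigma^2\lambda_{\min}(R)\,|q(\zeta)|^2}\le\frac12.$$

By Pinsker's inequality, the total variation distance is at most $1/2$. No estimate is at distance less than $\Delta$ from both plants. Hence the two error probabilities add to at least $1/2$. ∎

### F. Proof of Theorem 5

The $\kappa_j$ lie in a fixed compact subset of the open right half-plane, so $K(\zeta)\asymp n$. Expanding $\Lambda$, and using $dE=\tanh\tau\,d\Lambda$, gives

$$\Lambda=(1+K)\,\tau\,(1+O(\tau^2)),\qquad 2E=(1+K)\,\tau^2(1+O(\tau^2)).$$

By monotonicity, $\Lambda=O(\sqrt n)$ or $E=O(1)$ forces $\tau=O(n^{-1/2})$. In that range, uniformly,

$$2E=(1+o(1))\,\Lambda^2/K(\zeta). \tag{19}$$

**Lower bound.** Let $\varphi\in\mathcal R$ be real, with $\mathcal E(\varphi)\le h$. By Appendix D(b), it equals some $f_\delta$ with $\delta L=0$. Then (8) and Lemma 1(b) give $p\Phi^*(\varepsilon)\ge|\varphi(\zeta)|^2/\varepsilon$.

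For $\zeta=\pm1$, take $\varphi_\tau$ with $2E=h$. For any other $\zeta$, take $\varphi_\tau$ with $4E=h$ and apply (17). By (19), these choices give $\Lambda=(1+o(1))\sqrt{K(\pm1)h}$ and $\Lambda=(1+o(1))\sqrt{K(\zeta)h/2}$, respectively. This proves the lower bound.

**Upper bound.** Fix $\gamma>0$ and put $\Lambda_1=(1+\gamma)\sqrt{K^*h}$. We claim that, for large $n$ and every $\zeta$, any real $\varphi\in\mathcal R$ with $|\varphi(\zeta)|=\sinh\Lambda_1$ satisfies

$$\mathcal E(\varphi)\ge(1-o(1))\frac{\Lambda_1^2}{(1+\gamma/2)K^*}\ge(1+\gamma)h. \tag{20}$$

The function $\log K$ is Lipschitz on $\mathbb T$, with a constant depending only on $w$ and $\rho_0$. So $K(\zeta)\le(1+\gamma/2)K^*$ on fixed arcs around $\pm1$. On those arcs, (20) follows from Theorem 2 and (19).

Outside those arcs, $\zeta$ and $\bar\zeta$ are uniformly separated. Put $w'=r\zeta$, with $0<r<1$. The ratio $P_{w'}/P_{w'}(\zeta)$ is at most $1$. As $r\to1$, it tends to zero uniformly outside any fixed distance from $\zeta$. The kernel $P_w$ is positive, continuous and symmetric. We can therefore fix $r$, independently of $n$ and $\zeta$, so that

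$$P_{w'}+P_{\bar w'}\le(1+\gamma/2)\,\frac{P_{w'}(\zeta)}{P_w(\zeta)}\,P_w\qquad\text{on }\mathbb T. \tag{21}$$

Apply Theorem 2 and (19) with base point $w'$. The new $\kappa_j$ again lie in a fixed compact set, and $K(\zeta)$ is replaced by $K(\zeta)P_w(\zeta)/P_{w'}(\zeta)$. Since $\varphi$ is real, $\log(1+|\varphi|^2)$ has the same integral against $P_{w'}$ as against $P_{\bar w'}$. Integrating it against (21) gives

$$(1+\gamma/2)\,\mathcal E(\varphi)\ge(1-o(1))\frac{2\Lambda_1^2}{K(\zeta)}.$$

As $K(\zeta)\le2K^*$, this proves (20).

Lemma 3 now gives $\log(p\Phi^*(\varepsilon))\le2\Lambda_1+O(1)$. Since $\gamma>0$ is arbitrary, the theorem follows. ∎
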